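# Heavy-tailed mean regression for Harris recurrent Markov processes: minimax rates and the use of excursions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the conditional mean at a point in a heteroscedastic regression with $n$ observations. The scalar regressor is a Harris recurrent Markov chain, regular near that point. The errors are i.i.d., independent of the chain and possibly asymmetric, with finite Fisher information and only $p\in(1,2)$ moments. The mean and scale functions have smoothness $s\le2$ near the point and Hölder exponent $\gamma\le\min(s,1)$ elsewhere, and the scale is bounded away from zero and infinity.

For bounded mean functions we determine the minimax rate along almost every path, up to a factor subpolynomial in the number $N$ of visits near the point. It is $N^{-s/(2s+1)}$ plus an explicit functional of the nearest-neighbour distances of the whole path. If the chain also satisfies a uniform small-step condition and $s\le2\gamma$, the rate is exactly $N^{-s/(2s+1)}+n^{-(1-1/p)}$, even for unbounded means. For such a $\beta$-null recurrent chain and sufficiently heavy tails, the optimal rate equals the stationary rate, while every local estimator is slower by a power of $n$. In general the recurrence index $\beta$ does not determine the rate. The upper bounds come from a local composite quantile estimator with a multilevel tail correction computed from the excursions of the chain.

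## 1. Introduction

A recurring conclusion in nonparametric regression with nonstationary data is that the effective sample size is the number of returns to the point of interest. For a $\beta$-null recurrent Markov chain this number is about $n^\beta$, and rates of convergence are obtained by substituting it for $n$. Results of this form hold for kernel estimators (Karlsen and Tjøstheim, 2001; Karlsen et al., 2007; Wang and Phillips, 2009), local M-estimators (Lin et al., 2009) and monotone least squares (Bertail et al., 2024). Almost all observations fall in long excursions away from the point. They are useful in parametric models (Li et al., 2016), but they do not enter these nonparametric rates.

We consider the model

$$Y_t=m(X_t)+\sigma(X_t)e_t,\qquad t=1,\dots,n, \tag{1.1}$$

where $\{X_t\}$ is Harris recurrent and the errors are i.i.d. with mean zero. To estimate $m(x_0)$ under heavy tails, Li and Li (2016) extended composite quantile regression (CQR; Zou and Yuan, 2008; Kai et al., 2010) to this model. They too obtained a slower rate in the nonstationary case. Their analysis requires symmetric errors, so that central quantiles identify the mean. Without symmetry, the mean depends on rare large errors that the local sample may never contain.

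This paper determines how well $m(x_0)$ can be estimated in that situation. Let $N$ be the number of observations within distance one of $x_0$, and let $D(h)$ be the number of observations, anywhere on the line, that have another observation within distance $h$. Suppose the errors have $p\in(1,2)$ moments, and that $m$ and $\sigma$ have smoothness $s\le2$ near $x_0$ and $\gamma\le\min(s,1)$ elsewhere. Put

$$\rho=\frac{s}{2s+1},\qquad \kappa=1-\frac1p .$$

Under Assumptions 1–3 below, the minimax risk for bounded $m$, conditional on the path, is

$$N^{-\rho}+\sup_{0<h\le1}\frac{h^{2\gamma(1-2\kappa)}}{\{N+D(h)\}^{\kappa}} \tag{1.2}$$

up to a factor $N^{o(1)}$. Beyond Harris recurrence, nothing is assumed about the chain away from $x_0$. The result has three main consequences.

First, local estimation can be polynomially suboptimal. Under a uniform small-step condition, and when $s\le2\gamma$, the minimax rate is exactly $N^{-\rho}+n^{-\kappa}$, whether or not $m$ is bounded. An estimator that uses only the responses observed in a set of finite invariant measure cannot improve on $N^{-\rho}+N^{-\kappa}$.

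Second, nonstationarity need not slow estimation. Take a Gaussian random walk with $s=2$, $\gamma=1$ and $p=5/4$. Local estimators achieve at best $n^{-1/10}$. The minimax rate is $n^{-1/5}$, which is also the minimax rate for a stationary regressor.

Third, the rate is not a function of $\beta$. A one-to-one transformation of the regressor preserves $\beta$ but can change the exponent. For random walks, (1.2) also has a third regime, governed by the roughness of $m$ and $\sigma$ far from $x_0$.

Several earlier ideas are relevant. Van Keilegom and Akritas (1999) used the location-scale structure to transfer tail information between covariate values under censoring. Sun et al. (2013) corrected local CQR for asymmetry. Jin et al. (2015) and Young et al. (2026) adapted to the error law under finite variance, the latter by borrowing from a wider window; the gains there concern constants. The rate $n^{-\kappa}$ for a mean with $p$ moments is known for direct observations (Bubeck et al., 2013; Devroye et al., 2016), and Tajdini et al. (2026) treat linear regression without a variance. The difficulty here is that errors on an excursion are observed with unknown locations and scales, at points that may be too sparse for either to be estimated. To our knowledge, the second term of (1.2) is new.

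Our proofs borrow the use of close pairs, and the masking of a change in variance by a rough mean, from variance estimation (Wang et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026). The telescoping sum is in the spirit of Giles (2008), and the fitting of a mixing distribution to estimated moments is related to Wu and Yang (2020).

Section 2 constructs the estimator and Section 3 states the minimax theory. Section 4 gives confidence intervals, Section 5 works out examples, and Section 6 concludes. The Appendix contains the proofs.

## 2. Methodology

We first define the quantities that describe the path. We then write the mean in terms of two composite quantile functions and one scalar, and estimate each.

### 2.1. Harris recurrent Markov processes and close pairs

Let $\{X_t\}$ be a Harris recurrent chain on $\mathbb R$ with transition kernel $\mathsf P$ and invariant measure $\Pi$. Put $J=[x_0-1,x_0+1]$ and $N=\#\{t\le n:X_t\in J\}$. If $0<\Pi(J)<\infty$, then $N\to\infty$ almost surely. It has order $n$ in the positive recurrent case and equals $n^{\beta+o_P(1)}$ in the $\beta$-null recurrent case, $0<\beta<1$ (Karlsen and Tjøstheim, 2001).

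For $0<h\le1$ define

$$D(h)=\#\{t\le n:\ |X_t-X_{t'}|\le h\text{ for some }t'\le n,\ t'\ne t\}.$$

Let $D^*(h)$ count those among these observations that have at least four others within distance one. Write $n(h)=N+D(h)$ and

$$\Lambda_n(\gamma)=\sup_{0<h\le1}h^{2\gamma(1-2\kappa)}\,n(h)^{-\kappa}. \tag{2.1}$$

Define $n^*(h)$ and $\Lambda_n^*(\gamma)$ in the same way from $D^*$. The starred quantities are used when $m$ is unbounded. Always,

$$(2n)^{-\kappa}\le\Lambda_n(\gamma)\le\Lambda_n^*(\gamma)\le N^{-\kappa}. \tag{2.2}$$

### 2.2. Local composite quantile estimators

Let $e_{(1)}\le\dots\le e_{(5)}$ be the order statistics of five errors. Set

$$a_f=\mathsf Ee_{(3)},\quad b_f=\mathsf E(e_{(4)}-e_{(2)}),\quad \xi_t=\frac{e_t-a_f}{b_f},\quad \theta=\mathsf E\xi_t .$$

With $A=m+a_f\sigma$ and $B=b_f\sigma$, we have

$$Y_t=A(X_t)+B(X_t)\xi_t,\qquad m=A+\theta B. \tag{2.3}$$

The functions $A$ and $B$ are integrals of the conditional $\tau$-quantile against $30\tau^2(1-\tau)^2$ and $20\tau(1-\tau)(2\tau-1)$. They are trimmed L-functionals of the kind studied by Elamir and Seheult (2003). Under the assumptions of Section 3, $|\log B|\le c_1$ for a constant $c_1$ determined by the parameter class.

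Divide $J$ into $K=\lceil4N^{1/(2s+1)}\rceil$ equal bins. Let $k$ be the largest integer such that every bin contains at least $7k$ observations. In each bin, order the observations by $X_t$ and form $k$ consecutive groups of seven. The last two members of each group are set aside as a *pair of level zero*.

For the other five members of group $g$, let $x_g$ be the middle regressor value and let $Y_{g(1)}\le\dots\le Y_{g(5)}$ be the ordered responses. Let $\bar x_i$, $\bar A_i$ and $\bar B_i$ be the averages of $x_g$, $Y_{g(3)}$ and $Y_{g(4)}-Y_{g(2)}$ over bin $i$.

For $x$ in bin $i$, fix a bin $i'$ with $|i-i'|=2$. Define $\widetilde A(x)$ from the line through $(\bar x_i,\bar A_i)$ and $(\bar x_{i'},\bar A_{i'})$. Define $\widetilde B(x)$ likewise, truncated to $[e^{-c_1},e^{c_1}]$. For observations of level zero, put $\widetilde\xi_t=\{Y_t-\widetilde A(X_t)\}/\widetilde B(X_t)$.

### 2.3. Multilevel tail correction

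It remains to estimate $\theta$. Very close pairs give accurate information about scale, but they may be scarce. More distant pairs are numerous but less accurate. We use the closest pairs for moderate errors and progressively more distant pairs for larger ones.

*Levels.* Fix $\gamma'\in(0,\gamma)$ and put $\bar\gamma=(\gamma+\gamma')/2$. Let $h_1<\dots<h_\ell$ be the numbers $h=2^{-i}$ in $[N^{-1/(4\gamma')}/2,\,1]$ with $D(h)\ge N$; possibly $\ell=0$. Put $h_{\ell+1}=2$, $n_0=N$, $n_j=n(h_j)$ for $1\le j\le\ell$, and

$$M_j=\max\bigl\{N^{\rho/2},\,(n_{j-1}h_j^{4\bar\gamma})^{1/p}\bigr\},\qquad j=1,\dots,\ell+1. \tag{2.4}$$

Level $j$ consists of at least $D(h_j)/3$ disjoint pairs with regressor distance at most $h_j$, obtained by pairing adjacent order statistics. Different levels may share observations. We write $(Y,Y')$ for the responses in a pair and $\operatorname{ave}_j$ for an average over level $j$. Each pair has an *anchor* $Z$. For bounded $m$, take $Z=0$.

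For unbounded $m$, replace $D$ and $n(\cdot)$ by their starred versions. An observation counted by $D^*(h_j)$ lies, together with a nearest neighbour, among five consecutive order statistics of range at most two. Greedy selection gives at least $D^*(h_j)/13$ disjoint such quintuples. Each provides a pair, and its anchor is the median of the other three responses.

*Scale distributions.* Let $\mathcal P$ be the set of probability measures on $[-c_1,c_1]$, and put $L_\nu(z)=\int e^{zu}\nu(du)$. Let $\nu_j$ be the unknown empirical distribution of $\log B(X_t)$ over the members of the pairs of level $j$. Define

$$\Psi(z)=\mathsf E|\xi_1-\xi_2|^z,\qquad \widehat\Psi(z)=\operatorname{ave}_0\bigl\{|Y-Y'|/\widetilde B(X)\bigr\}^z,$$

where $X$ is the regressor belonging to $Y$. There is a radius $r\le1/4$, determined by the parameter class, such that $|\Psi(z)|\ge1/2$ for complex $|z|\le r$. Let $\widehat\nu_j$ be a measurable minimizer over $\mathcal P$ of the convex criterion

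$$\mathcal C_j(\nu)=\int_{|z|=r}\bigl|\widehat\Psi(z)L_\nu(z)-\operatorname{ave}_j|Y-Y'|^z\bigr|\,|dz|. \tag{2.5}$$

Put $b_j=L_{\nu_j}(1)$ and $\mu_j(du)=e^u\nu_j(du)/b_j$, and define $\widehat b_j$ and $\widehat\mu_j$ in the same way from $\widehat\nu_j$. For $j=0$ and $j=\ell+1$, let $\mu_j=\widehat\mu_j$ be the unit mass at zero.

*Combining the levels.* With $\chi(x)=\max\{-1,\min(x,1)\}$, define

$$V(y_1,y_2)=(y_1-y_2)\,\chi\!\left(3\,\frac{|y_1|-|y_2|}{|y_1|+|y_2|}\right),\qquad V(0,0)=0.$$

When one coordinate is an outlier, $V$ records its size and direction and is unaffected by a moderate common shift. Let $H$ be the smooth step with $H(-\infty)=0$ and

$$H'(x)=\frac1{2\pi}\int e^{\mathrm i\omega x}\exp\{1-\cosh(\omega/4)\}\,d\omega,$$

so that $H(\infty)=1$. The part of $v$ above magnitude $M$ is measured by

$$G_{M,\mu}(v)=v\int H\{\log(|v|/M)+u\}\,\mu(du),\qquad G_{M,\mu}(0)=0 .$$

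Our estimator is $\widehat m(x_0)=\widetilde A(x_0)+\widehat\theta\,\widetilde B(x_0)$, where

$$\begin{aligned}
2\widehat\theta={}&\operatorname{ave}_0\Bigl[\widetilde\xi+\widetilde\xi'-G_{M_1,\widehat\mu_1}\{V(\widetilde\xi,\widetilde\xi')\}\Bigr]\\
&+\sum_{j=1}^{\ell}\frac1{\widehat b_j}\operatorname{ave}_j\Bigl[\bigl(G_{M_j,\widehat\mu_{j-1}}-G_{M_{j+1},\widehat\mu_{j+1}}\bigr)\{V(Y-Z,Y'-Z)\}\Bigr].
\end{aligned} \tag{2.6}$$

Each level smooths its cutoffs with the scale distributions of the adjacent levels. Because convolution is commutative, two adjacent levels then use approximately the same cutoff on the scale of $\xi$, and the sum telescopes. Neither $m$ nor $\sigma$ is estimated at any point outside $J$.

## 3. Asymptotic theory

Fix $1<p<2$, $0<s\le2$, $0<\gamma\le\min(s,1)$ and a sufficiently large constant $L$. We write $|E|$ for the Lebesgue measure of $E$.

**Assumption 1.** The chain is Harris recurrent, $\Pi(J)>0$, and $\Pi$ has a bounded density on $J$. For some $c_0>0$, $\mathsf P(x,E)\ge c_0|E|$ for all $x\in J$ and Borel sets $E\subset J$.

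**Assumption 2.** The errors are i.i.d. and independent of the chain. Their density $f$ is absolutely continuous, and

$$\int yf(y)\,dy=0,\qquad\int|y|^pf(y)\,dy\le L,\qquad\int(1+y^2)\frac{f'(y)^2}{f(y)}\,dy\le L .$$

**Assumption 3.** We have $1/L\le\sigma\le L$. Each $g\in\{m,\sigma\}$ satisfies $|g(x)-g(y)|\le L|x-y|^\gamma$ whenever $|x-y|\le1$. On $J$ it satisfies $|g(x)-g(y)|\le L|x-y|^s$ if $s\le1$, and $|g'|\le L$ and $|g'(x)-g'(y)|\le L|x-y|^{s-1}$ if $s>1$.

Assumption 1 places no condition on return times. Assumption 2 permits asymmetry and infinite variance. Assumption 3 asks more of $\sigma$ than Li and Li (2016) do, but $\gamma$ may be arbitrarily small and $m$ may grow linearly.

Let $\mathcal X_n=(X_1,\dots,X_n)$ and define

$$\mathcal R_n^*=\inf_{\check m}\ \sup_{m,\sigma,f}\ \mathsf E\bigl\{|\check m-m(x_0)|\,\big|\,\mathcal X_n\bigr\},$$

where the infimum is over all estimators and the supremum is over Assumptions 2 and 3. Let $\mathcal R_n$ be the same quantity under the additional restriction $|m|\le L$. The positive constants $c$ and $C$ below may depend on the fixed parameters, including $\gamma'$, but not on $n$ or the path.

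**Theorem 3.1.** *Let Assumptions 1–3 hold and let $0<\gamma'<\gamma$. Almost surely, for all large $n$, the following bounds hold uniformly over the parameter class.*

(i) *If $|m|\le L$, the estimator with zero anchors satisfies*

$$\mathsf E\bigl\{|\widehat m(x_0)-m(x_0)|+|\widehat\theta-\theta|\,\big|\,\mathcal X_n\bigr\}\le C\{N^{-\rho}+\Lambda_n(\gamma')\}.$$

(ii) *Without a bound on $m$, the estimator with median anchors satisfies the same inequality with $\Lambda_n^*(\gamma')$.*

**Theorem 3.2.** *Let Assumption 1 hold. Almost surely, for all large $n$, the following statements hold.*

(i) *We have $\mathcal R_n^*\ge\mathcal R_n\ge c\{N^{-\rho}+\Lambda_n(\gamma)\}$.*

(ii) *Fix a Borel set $E\supset J$ with $\Pi(E)<\infty$. Every estimator that uses $Y_t$ only when $X_t\in E$ has maximal conditional risk at least $c_E(N^{-\rho}+N^{-\kappa})$, even over the class with $|m|\le L$.*

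Part (ii) covers local least squares, local M-estimation and local CQR whenever the smoothing window stays inside $E$. Combining the two theorems gives the main result.

**Corollary 3.1.** *Under Assumption 1, for every $\varepsilon>0$, almost surely for all large $n$,*

$$c\{N^{-\rho}+\Lambda_n(\gamma)\}\le\mathcal R_n\le C_\varepsilon N^{\varepsilon}\{N^{-\rho}+\Lambda_n(\gamma)\}. \tag{3.1}$$

The form of $\Lambda_n$ can be explained as follows. At an observation with no neighbour within distance $h$, variation in $m$ can hide a relative change of order $h^{2\gamma}$ in $\sigma$. Such observations cannot detect a relative displacement of this size in the error tail. If the tail has mass $q$, the remaining observations, about $n(h)$ in number, cannot detect it either when $n(h)qh^{4\gamma}$ is small. The displacement moves the mean by about $q^\kappa h^{2\gamma}$, and optimizing over $q$ and $h$ gives (2.1).

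The rate simplifies under the following small-step condition.

**Assumption 4.** For all $x\in\mathbb R$ and Borel sets $E\subset[x-1,x+1]$, $\mathsf P(x,E)\ge c_0|E|$.

This holds, for some $c_0>0$, when $X_t=g(X_{t-1})+u_t$, the function $g(x)-x$ is bounded, and the i.i.d. innovations have a positive continuous density. It therefore covers both nonstationary designs simulated by Li and Li (2016).

**Corollary 3.2.** *Let Assumptions 1 and 4 hold and suppose $s\le2\gamma$. With probability tending to one,*

$$c(N^{-\rho}+n^{-\kappa})\le\mathcal R_n\le\mathcal R_n^*\le C(N^{-\rho}+n^{-\kappa}). \tag{3.2}$$

*The estimator with median anchors attains this rate when $\gamma'$ is close enough to $\gamma$.*

The condition $s\le2\gamma$ includes Lipschitz functions that are twice continuously differentiable on $J$. For a positive recurrent chain, (2.2) and the two theorems give the rate $n^{-\rho}+n^{-\kappa}$ without Assumption 4. For a $\beta$-null recurrent chain satisfying the conditions of Corollary 3.2, the exponents of $1/n$ compare as follows.

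| Tail regime | Stationary minimax | Null recurrent minimax | Null recurrent, local estimators |
|---|---|---|---|
| $\kappa\ge\rho$ | $\rho$ | $\beta\rho$ | at most $\beta\rho$ |
| $\beta\rho\le\kappa<\rho$ | $\kappa$ | $\beta\rho$ | at most $\beta\kappa$ |
| $\kappa<\beta\rho$ | $\kappa$ | $\kappa$ | at most $\beta\kappa$ |

In the second row, heavy tails reduce the stationary exponent but leave the null recurrent exponent unchanged. In the third row, nonstationarity does not affect the rate.

## 4. Confidence intervals

When the tail term is no larger than the local term, normal inference on the mean is possible despite asymmetry and infinite variance.

Repeat Section 2.2 with $K\lceil\log N\rceil$ bins and without truncation. Let $k'$ be the resulting number of groups per bin, $\check A$ and $\check B$ the fitted functions, and $\lambda_1,\lambda_2$ the weights of the two bins used at $x_0$. Let $\widehat\theta$ be the estimator used in Corollary 3.2. Write $\check v^2$ for the sample variance of $Y_{g(3)}+\widehat\theta(Y_{g(4)}-Y_{g(2)})$ over the two bins.

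**Theorem 4.1.** *Let Assumptions 1–4 hold, let $s\le2\gamma$, and suppose $N^\rho=O_P(n^\kappa)$. For each fixed $(m,\sigma,f)$,*

$$\sqrt{\frac{k'}{\lambda_1^2+\lambda_2^2}}\ \frac{\check A(x_0)+\widehat\theta\check B(x_0)-m(x_0)}{\check v}\ \xrightarrow{d}\ \mathsf N(0,1).$$

The resulting interval has length $O_P(N^{-\rho}\sqrt{\log N})$. For a $\beta$-null recurrent chain, the last condition holds if $p>1/(1-\beta\rho)$. With $\beta=1/2$ and $s=2$, this reads $p>5/4$.

## 5. Examples

**Example 5.1.** Let $X_t$ be a random walk started at zero with symmetric $\alpha$-stable increments, $1<\alpha\le2$. It is $\beta$-null recurrent with $\beta=1-1/\alpha$. For all $p$, $s$ and $\gamma$ allowed in Section 3,

$$-\frac{\log\mathcal R_n}{\log n}\ \xrightarrow{P}\ \min\bigl\{\beta\rho,\ \kappa,\ \beta\kappa+2\gamma(1-2\kappa)\bigr\}, \tag{5.1}$$

and the same holds for $\mathcal R_n^*$. Each of the three terms can be the smallest. For instance, with $\alpha=2$, $s=2$, $p=5/4$ and $\gamma<1/12$, the exponent is $1/10+6\gamma/5$. Whenever $\kappa<\rho$, any positive $\gamma$ gives a polynomial improvement over all local estimators.

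**Example 5.2.** Let $X_t=\sinh(W_t)$, where $W_t$ is a Gaussian random walk started at zero. This chain is also $1/2$-null recurrent, but

$$-\frac{\log\mathcal R_n}{\log n}\ \xrightarrow{P}\ \tfrac12\min(\rho,\kappa), \tag{5.2}$$

and the same holds for $\mathcal R_n^*$. Its excursions are too sparse to improve the exponent. For $\kappa<\rho$, the limit in (5.2) is strictly smaller than the limit in (5.1) with $\beta=1/2$.

## 6. Conclusion and discussion

With asymmetric heavy-tailed errors, the accuracy attainable for the mean in (1.1) depends on two features of the path. The number of returns governs local smoothing, and close pairs along the entire path govern estimation of the error tail. For bounded $m$, formula (1.2) describes their combined effect.

Some questions remain open. The bounds for general paths differ by a factor $N^{o(1)}$, and for unbounded $m$ they need not match when $D$ and $D^*$ have different orders. The estimator uses $p$, $s$, $\gamma$ and $L$, and we have not studied adaptation to them or finite-sample performance. Smoothness above two would require a finer treatment of the term $M^{-1-p}$ in (A.6).

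## Appendix. Proofs of the main results

Except in statements about the chain itself, expectations are conditional on $\mathcal X_n$. We begin with some elementary bounds.

Assumption 2 gives $\sup f\le\int|f'|\le\sqrt L$. Hence $\Pr(e_{(4)}-e_{(2)}\le x)\le Cx$ and $b_f\ge c$. For $i=2,3,4$ we have $e_{(i)}^2\le\sum_{a<b}|e_a||e_b|$, so these order statistics have bounded second moments. Thus $a_f$ and $b_f$ are bounded, and $|\log B|\le c_1$. The functions $A$ and $B$ inherit the smoothness bounds, and $\xi$ inherits the moment and information bounds.

The same pairwise-product bound shows that a median anchor satisfies $\mathsf E\{Z-A(X)\}^2\le C$. This also holds for zero anchors when $|m|\le L$. In both cases the anchor is independent of its pair.

A bounded density and a bounded first moment give $\mathsf E|\xi_1-\xi_2|^{x}\le C$ for $|x|\le1/2$. Therefore $\Psi$ is analytic and uniformly bounded on $|z|<1/2$. Since $\Psi(0)=1$, the radius $r$ of Section 2.3 exists.

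The function $V$ is symmetric, positively homogeneous of degree one and Lipschitz. It equals $y_1-y_2$ when $|y_2|\le|y_1|/2$. Moreover,

$$|V(y)|\le|y_1-y_2|,\qquad|y_1+y_2-V(y)|\le6\min_i|y_i| .$$

The function $\exp\{1-\cosh(\omega/4)\}$ decays doubly exponentially in the strip $|\operatorname{Im}\omega|\le4$. Shifting the contour gives $|H'(x)|\le Ce^{-4|x|}$. Put $\varphi_M(v)=\min(1,|v|/M)^4$. For probability measures $\mu$ on $[-2c_1,2c_1]$,

$$|G_{M,\mu}(v)|\le C|v|\varphi_M(v),\quad|G_{M,\mu}'(v)|\le C\varphi_M(v),\quad|v-G_{M,\mu}(v)|\le C\min(|v|,M). \tag{A.1}$$

Write $V_0=V(\xi_1,\xi_2)$ and $\Theta(M,\mu)=\mathsf EG_{M,\mu}(V_0)$. Since $\varphi_M(v)\le(|v|/M)^a$ for $0\le a\le4$, we have $|\Theta(M,\mu)|\le CM^{1-p}$. Directly from the definitions,

$$\int G_{M,\mu}(e^uv)\,\nu_j(du)=b_j\,G_{M,\mu*\mu_j}(v). \tag{A.2}$$

**Proof of Theorem 3.1.** The argument is the same for both parts, with starred quantities in part (ii). We use five facts, proved later in this appendix.

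Almost surely, for all large $n$, every interval $I\subset J$ with $|I|\ge(\log N)^3/N$ satisfies

$$cN|I|\le\#\{t\le n:X_t\in I\}\le CN|I|. \tag{A.3}$$

Hence level $j$ has at least $cn_j$ pairs for every $j\ge0$. The local estimators satisfy

$$\sup_{x\in J}\mathsf E\bigl\{|\widetilde A(x)-A(x)|+|\widetilde B(x)-B(x)|\bigr\}\le CN^{-\rho}. \tag{A.4}$$

For each $\eta\in(0,1)$ and $1\le j\le\ell$, there is a random variable $\varepsilon_j$ such that, for all $M\ge1$ and $\mu\in\mathcal P$,

$$\begin{gathered}
|\widehat b_j-b_j|\le\varepsilon_j,\qquad|\Theta(M,\mu*\widehat\mu_j)-\Theta(M,\mu*\mu_j)|\le\varepsilon_jM^{1-p},\\
\mathsf E\varepsilon_j\le C_\eta(h_j^{2\gamma}+N^{-\rho})^{1-\eta}.
\end{gathered} \tag{A.5}$$

For nonrandom $M\ge1$ and $\mu\in\mathcal P$, and $1\le j\le\ell$,

$$\bigl|\mathsf E\operatorname{ave}_jG_{M,\mu}\{V(Y-Z,Y'-Z)\}-b_j\Theta(M,\mu*\mu_j)\bigr|\le C(h_j^{2\gamma}M^{1-p}+M^{-1-p}). \tag{A.6}$$

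Finally, let $V_1,\dots,V_a$ be independent with $\mathsf E|V_i|^p\le C$, and put $U_\mu(v)=v-G_{M,\mu}(v)$. Then

$$\mathsf E\sup_{\mu\in\mathcal P}\Bigl|\frac1a\sum_{i=1}^a\{U_\mu(V_i)-\mathsf EU_\mu(V_i)\}\Bigr|\le CM^{1-p/2}a^{-1/2}. \tag{A.7}$$

Put $\Theta_j=\Theta(M_j,\mu_{j-1}*\mu_j)$. We compare (2.6) term by term with the identity

$$2\theta=(2\theta-\Theta_1)+\sum_{j=1}^\ell(\Theta_j-\Theta_{j+1})+\Theta_{\ell+1}. \tag{A.8}$$

The function averaged at level zero is Lipschitz, uniformly in $M_1$ and $\widehat\mu_1$. The pairs of this level are independent of $\widetilde A$ and $\widetilde B$. By (A.4), replacing $\widetilde\xi$ by $\xi$ therefore costs at most $CN^{-\rho}$ in $L^1$.

The variable $\xi_1+\xi_2-V_0$ has bounded second moment, and (A.7) applies to $V_0-G_{M_1,\mu}(V_0)$. The level-zero term is thus within $C(N^{-\rho}+M_1^{1-p/2}N^{-1/2})$ of $2\theta-\Theta(M_1,\widehat\mu_1)$ in $L^1$.

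At level $j\ge1$, the difference of the two $G$ functions is a difference of two $U$ functions. Also $\mathsf E|Y-Y'|^p\le C$ and $M_j\le M_{j+1}$. By (A.6) and (A.7), the $j$th term of (2.6) differs in $L^1$ from

$$\frac{b_j}{\widehat b_j}\bigl\{\Theta(M_j,\widehat\mu_{j-1}*\mu_j)-\Theta(M_{j+1},\widehat\mu_{j+1}*\mu_j)\bigr\}$$

by at most $C(M_{j+1}^{1-p/2}n_j^{-1/2}+h_j^{2\gamma}M_j^{1-p}+M_j^{-1-p})$. Both (A.6) and (A.7) are uniform in $\mu$, so no independence between levels is needed.

Choose $\eta<(p-1)/2$ with $\gamma(1-\eta)\ge\bar\gamma$, and use (A.5) to remove the hats. Since $|\Theta_{\ell+1}|\le CM_{\ell+1}^{1-p}$, we obtain

$$\mathsf E|\widehat\theta-\theta|\le CN^{-\rho}+C\sum_{j=1}^{\ell+1}\Bigl\{\frac{M_j^{1-p/2}}{\sqrt{n_{j-1}}}+\bigl(h_j^{2\bar\gamma}+N^{-\rho(1-\eta)}\bigr)M_j^{1-p}+M_j^{-1-p}\Bigr\}.$$

Put $u_j=h_j^{2\bar\gamma(1-2\kappa)}n_{j-1}^{-\kappa}$. By (2.4), the $j$th summand is at most

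$$2u_j+N^{\rho(2-p)/4-1/2}+N^{-\rho(1-\eta)-\rho(p-1)/2}+N^{-\rho(1+p)/2}.$$

Because $p>1$ and $\rho\le2/5$, each of the last three terms is smaller than $N^{-\rho}$ by a power of $N$. There are $O(\log N)$ levels, so their total is $O(N^{-\rho})$.

We have $n_{j-1}\ge n(h_j/2)/2$, except possibly when $j=1$ and $h_1<N^{-1/(4\gamma')}$. In that case $u_1\le N^{-1/2}$. In every other case,

$$u_j\le Ch_j^{2(\bar\gamma-\gamma')(1-2\kappa)}\Lambda_n(\gamma').$$

These bounds sum geometrically, which proves the assertion for $\widehat\theta$. The assertion for $\widehat m(x_0)$ follows from (2.3), (A.4) and the boundedness of $\theta$ and $\widetilde B$. ∎

**Proof of Theorem 3.2.** We use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose that $m(x_0)$ is constant under each of two priors, with values $\Delta$ apart, and that the resulting laws of the data have total variation distance at most $1/2$. Then the minimax risk is at least $c\Delta$.

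For the local term, take standard normal errors, $\sigma\equiv1$ and $w=N^{-1/(2s+1)}$. Compare $m=0$ with $m=cw^s\psi\{(x-x_0)/w\}$, where $\psi$ is smooth, supported in $[-1,1]$, and $\psi(0)=1$. For small $c$, both satisfy Assumption 3 because $\gamma\le s$. By (A.3), the Kullback–Leibler divergence is at most $Cc^2$. This gives the bound $cN^{-\rho}$.

Now fix $h\in(0,1]$. If $n(h)h^{4\gamma}<1$, the corresponding term of (2.1) is at most $n(h)^{-1/2}\le N^{-\rho}$. Otherwise, for a small constant $c_2$, put

$$v=c_2h^\gamma,\qquad\lambda=\sqrt{1-v^2},\qquad q=\frac1{2n(h)h^{4\gamma}},\qquad M=q^{-1/p}.$$

*The central part of the error law.* Let $W,W_0,W_1,\dots$ be i.i.d. with density proportional to $(1-w^2)^4$ on $[-1,1]$. The score $S(w)=8w/(1-w^2)$ has a finite fourth moment. Define

$$\zeta^\circ=v\sum_{i\ge0}\lambda^iW_i,\qquad S^\circ=v\sum_{i\ge0}\lambda^iS(W_i).$$

Then $\lambda\zeta^\circ+vW$ has exactly the law of $\zeta^\circ$. Since $v^2\sum_i\lambda^{2i}=1$, the fourth moments of $\zeta^\circ$ and $S^\circ$ are bounded by absolute constants.

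Integration by parts in each $W_i$ gives $\mathsf E\{g(\zeta^\circ)S^\circ\}=\mathsf Eg'(\zeta^\circ)$ for smooth compactly supported $g$. Hence $\zeta^\circ$ has an absolutely continuous density with score $\mathsf E(S^\circ\mid\zeta^\circ)$. By the Cauchy–Schwarz inequality, its information integral in Assumption 2 is bounded by an absolute constant.

*Two error laws.* Let $\Gamma\sim\mathsf N(M,M^2)$ be independent of $W$, and set

$$F_1=(1-q)\mathcal L(\zeta^\circ)+q\mathcal L(\Gamma),\qquad F_0=(1-q)\mathcal L(\zeta^\circ)+q\mathcal L(\lambda\Gamma+vW).$$

If $\zeta\sim F_1$ is independent of $W$, then

$$\lambda\zeta+vW\sim F_0. \tag{A.9}$$

The means are $m_1=q^\kappa$ and $m_0=\lambda q^\kappa$. The $p$th moments are bounded because $qM^p=1$. The information integral is convex in the density, and it is bounded for each normal component, conditionally on $W$. The centred versions of $F_0$ and $F_1$ therefore satisfy Assumption 2 when $L$ is large.

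Let $d_H$ denote Hellinger distance. The $\chi^2$ divergence of $\lambda\Gamma+vW$ from $\lambda\Gamma$ is

$$\mathsf E\exp\{v^2W_0W_1/(\lambda M)^2\}-1\le Cv^4.$$

Also $d_H^2\{\mathcal L(\lambda\Gamma),\mathcal L(\Gamma)\}\le C(1-\lambda)^2\le Cv^4$. The triangle inequality and convexity give $d_H^2(F_0,F_1)\le Cqv^4$.

*Two priors.* Under the first, take $\sigma\equiv1$, $m\equiv m_0$ and centred $F_0$ errors. The responses are then i.i.d. with law $F_0$.

For the second, call $t$ *masked* if no other observation is within distance $h$ of $X_t$ and $(X_t-h/2,X_t+h/2)$ does not meet $J$. For masked $t$, the functions $g_t(x)=(1-2|x-X_t|/h)_+$ have disjoint supports. Take centred $F_1$ errors and, with fresh independent copies $W_t$ of $W$,

$$\sigma=1-(1-\lambda)\sum_{t\text{ masked}}g_t,\qquad m=m_1\sigma+v\sum_{t\text{ masked}}W_tg_t.$$

These functions are bounded and are constant on $J$. Their increments are at most $4v\min(1,|x-y|/h)\le4c_2|x-y|^\gamma$, so every draw belongs to the parameter class.

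Under this prior the responses are independent. By (A.9), masked responses have law $F_0$, and the others have law $F_1$. At most $N+D(h)+2\le3n(h)$ observations are unmasked. The squared Hellinger distance between the two laws of the data is thus at most $Cn(h)qv^4\le Cc_2^4$, which is small. The values of $m(x_0)$ differ by

$$(1-\lambda)q^\kappa\ge\tfrac12v^2q^\kappa\ge c\,h^{2\gamma(1-2\kappa)}n(h)^{-\kappa}.$$

Taking the supremum over $h$ proves (i).

For (ii), apply the construction with $h=1$ to the subsample with $X_t\in E$. By the ratio ergodic theorem, its size divided by $N$ converges almost surely to $\Pi(E)/\Pi(J)$ (Meyn and Tweedie, 2009, Theorem 17.3.2). This gives $c_EN^{-\kappa}$, and the bound $cN^{-\rho}$ holds for all estimators. ∎

**Proof of Corollary 3.1.** The values $h<N^{-1/(4\gamma')}$ contribute at most $N^{-1/2}$ to $\Lambda_n(\gamma')$. Therefore

$$\Lambda_n(\gamma')\le N^{-1/2}+N^{(\gamma-\gamma')/(2\gamma')}\Lambda_n(\gamma).$$

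Choose $\gamma'$ close to $\gamma$ and apply Theorems 3.1 and 3.2. ∎

**Proof of Corollary 3.2.** Let $r_n\le n$ be the number of cells $[i,i+1)$, $i\in\mathbb Z$, visited by time $n$. We show below that, under Assumptions 1 and 4, with probability tending to one,

$$n^*(h)\ge c\min(n,n^2h/r_n)\qquad\text{for all }N^{-1/(4\gamma')}\le h\le1. \tag{A.10}$$

If $\kappa\ge\rho$, then (2.2) gives $\Lambda_n^*(\gamma')\le N^{-\rho}$. Suppose $\kappa<\rho$. Since $s\le2\gamma$, we have $\kappa<2\gamma/(4\gamma+1)$, so we can choose $\gamma'<\gamma$ with $2\gamma'(1-2\kappa)\ge\kappa$. By (A.10), $n^*(h)\ge cnh$ on the stated range. Hence $\Lambda_n^*(\gamma')\le N^{-1/2}+Cn^{-\kappa}$.

Theorem 3.1(ii) now gives the upper bound. The lower bound follows from Theorem 3.2 and (2.2). ∎

**Proof of Theorem 4.1.** By (A.3), $k'$ has order $N^{2\rho}/\log N$. The preceding proof and Theorem 3.1 give $\widehat\theta-\theta=O_P(N^{-\rho})=o_P(k'^{-1/2})$. By (A.11) below,

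$$Y_{g(3)}+\theta(Y_{g(4)}-Y_{g(2)})=m(x_g)+B(x_g)\zeta_g+R_g,$$

where the variables $\zeta_g=\xi_{g(3)}+\theta(\xi_{g(4)}-\xi_{g(2)}-1)$ are i.i.d. and centred, with finite positive variance. As in the proof of (A.4), the bin averages of $R_g$ and the interpolation bias are $O_P(N^{-\rho})$. Also $\max_g\mathsf ER_g^2\to0$.

The weights $\lambda_1,\lambda_2$ are bounded and sum to one. Uniformly over the two bins, $B(x_g)\to B(x_0)$ and $m(x_g)\to m(x_0)$. The law of large numbers gives $\check v^2\to B(x_0)^2\operatorname{Var}\zeta_g$ in probability. The central limit theorem, applied conditionally on the path, and Slutsky's lemma complete the proof. ∎

**Proof of (5.1) and (5.2).** The stable walk has Lebesgue invariant measure and a positive continuous step density, so Assumptions 1 and 4 hold. The ratio $N/n^\beta$ converges in law to a positive variable (Darling and Kac, 1957). Lévy's maximal inequality gives $r_n=O_P(n^{1/\alpha})$. By (A.10),

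$$\Lambda_n^*(\gamma')\le N^{-1/2}+O_P(1)\sup_{0<h\le1}h^{2\gamma'(1-2\kappa)}\bigl[\max\{n^\beta,\min(n,n^{1+\beta}h)\}\bigr]^{-\kappa}.$$

The function being maximized increases on $(0,1/n]$ and on $[n^{-\beta},1]$, and is monotone between them. Its maximum is therefore at $h=1/n$ or $h=1$. Letting $\gamma'\uparrow\gamma$ gives the upper bound on the risk in (5.1).

The density of $X_t-X_{t'}$ is at most $C|t-t'|^{-1/\alpha}$, so $\mathsf ED(h)\le Cn^{1+\beta}h$. In particular, $n(1/n)=O_P(n^\beta)$. Theorem 3.2, with $h=1/n$ and $h=1$, gives the matching lower bound.

The chain in Example 5.2 satisfies Assumption 1, with invariant density $(1+x^2)^{-1/2}$. If $|W_t|>2\log n$ and $|X_t-X_{t'}|\le1$, then $|W_t-W_{t'}|\le Cn^{-2}$. Hence

$$\mathsf ED(1)\le C\sum_{t\le n}t^{-1/2}\log n+Cn^{-1/2}\le C\sqrt n\log n.$$

Together with (2.2), this shows that both $\Lambda_n$ and $\Lambda_n^*$ equal $n^{-\kappa/2+o_P(1)}$. The two theorems give (5.2). ∎

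**Proof of (A.3).** Let $U_1,U_2,\dots$ be the successive values of the chain in $J$. They form a Markov chain with invariant law $\Pi(\cdot\cap J)/\Pi(J)$, and its kernel dominates $c_0$ times Lebesgue measure on $J$. Doeblin's theorem gives geometric convergence in total variation, uniformly in the initial state.

For a deterministic integer $N$, partition $J$ into equal intervals $I$ with length between $(\log N)^3/(8N)$ and $(\log N)^3/(4N)$. Each step enters $I$ with conditional probability at least $c_0|I|$. For a suitable $a=\lceil C\log N\rceil$, the $a$-step probability of $I$ is at most $C|I|+1/N\le C'|I|$.

Compare the count among $U_1,\dots,U_N$ with a binomial variable from below. For the upper bound, compare it with a binomial variable within each residue class modulo $a$, omitting the first member of the class. Chernoff's inequality shows that the count has order $N|I|$, outside an event of probability at most $Ca\exp\{-c(\log N)^2\}$.

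A union bound and the Borel–Cantelli lemma give this for all intervals of the partition and all large $N$. Inner and outer approximation give (A.3). ∎

**Proof of (A.4).** Let $w=2/K$ be the bin width. By (A.3), $k$ has order $Nw\asymp N^{2\rho}$. If group $g$ has diameter $d_g$, each of its responses satisfies

$$\Bigl|\frac{Y_t-A(x_g)}{B(x_g)}-\xi_t\Bigr|\le\epsilon_g(1+|\xi_t|),\qquad\epsilon_g=Cd_g^{\,s\wedge1}.$$

For large $N$ we have $\epsilon_g<1$, so the maps $x\mapsto x\pm\epsilon_g(1+|x|)$ are increasing. Therefore

$$|Y_{g(i)}-A(x_g)-B(x_g)\xi_{g(i)}|\le C\epsilon_g(1+|\xi_{g(i)}|). \tag{A.11}$$

The diameters in a bin sum to at most $w$. By concavity, the average of $\epsilon_g$ is at most $C(w/k)^{s\wedge1}\le CN^{-\rho}$.

Now $\mathsf E\xi_{g(3)}=0$, $\mathsf E(\xi_{g(4)}-\xi_{g(2)})=1$, and the variances are bounded. The bin averages of $A(x_g)$ and $B(x_g)$ differ from $A(\bar x_i)$ and $B(\bar x_i)$ by $O(w^s)$. Thus

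$$\mathsf E|\bar A_i-A(\bar x_i)|+\mathsf E|\bar B_i-B(\bar x_i)|\le C(k^{-1/2}+w^s+N^{-\rho})\le CN^{-\rho}.$$

The two nodes used at $x$ are between $w$ and $3w$ apart. The interpolation weights are therefore bounded, and the interpolation bias is $O(w^s)$. Truncating $\widetilde B$ cannot increase its error. ∎

**Proof of (A.5).** Consider a pair with locations $A_1,A_2$, scales $B_1,B_2$ and response densities $f_1,f_2$. Put $\epsilon=|A_1-A_2|+|B_1-B_2|\le C$. The location and scale information bounds give $\|\sqrt{f_1}-\sqrt{f_2}\|_2\le C\epsilon$. For $|z|\le1/4$,

$$\mathsf E|Y-Y'|^z-\Psi(z)\frac{B_1^z+B_2^z}2=-\frac12\iint|y-y'|^z(f_1-f_2)(y)(f_1-f_2)(y')\,dy\,dy'.$$

Write $f_1-f_2=(\sqrt{f_1}-\sqrt{f_2})(\sqrt{f_1}+\sqrt{f_2})$ and apply the Cauchy–Schwarz inequality on $\mathbb R^2$. The moments of $|y-y'|$ of order $2\operatorname{Re}z$ are bounded under each product $f_a\otimes f_b$. The right side is therefore $O(\epsilon^2)$.

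The variables $|Y-Y'|^z$ have bounded variance, and each level has at least $cN$ independent pairs. Uniformly on $|z|=r$, it follows that

$$\mathsf E\bigl|\operatorname{ave}_j|Y-Y'|^z-\Psi(z)L_{\nu_j}(z)\bigr|\le C(h_j^{2\gamma}+N^{-1/2}).$$

At level zero the average of $\epsilon$ is $O(N^{-\rho})$, as in the proof of (A.4). Replacing $\widetilde B$ by $B$ costs $O(N^{-\rho})$ by (A.4) and independence. Hence $\mathsf E|\widehat\Psi(z)-\Psi(z)|\le CN^{-\rho}$.

Put $\Delta=L_{\widehat\nu_j}-L_{\nu_j}$ and $\delta=\int_{|z|=r}|\Delta(z)|\,|dz|$. Since $|\Psi|\ge1/2$ and $\mathcal C_j(\widehat\nu_j)\le\mathcal C_j(\nu_j)$,

$$\delta\le4\,\mathcal C_j(\nu_j)+C\int_{|z|=r}|\widehat\Psi-\Psi|\,|dz|,\qquad\text{so}\qquad\mathsf E\delta\le C(h_j^{2\gamma}+N^{-\rho}).$$

We next extend this control from the circle to the plane. The $i$th Taylor coefficient of $\Delta$ is bounded by $C\delta r^{-i}$, by Cauchy's formula, and also by $2c_1^i/i!$. A weighted geometric mean bounds it by $C^{i+1}\delta^{1-\eta}/(i!)^\eta$. For $x\ge0$,

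$$\sum_{i\ge0}\frac{x^i}{(i!)^\eta}=\sum_{i\ge0}2^{-i}\Bigl\{\frac{(2x)^{i/\eta}}{i!}\Bigr\}^\eta\le2\exp\{\eta(2x)^{1/\eta}\}.$$

Thus $|\Delta(z)|\le C_\eta\delta^{1-\eta}\exp(C_\eta|z|^{1/\eta})$ for all complex $z$. In particular, $|\widehat b_j-b_j|=|\Delta(1)|\le C_\eta\delta^{1-\eta}$.

The Fourier transform of $\mu_j$ is $L_{\nu_j}(1+\mathrm i\omega)/b_j$. In the strip $|\operatorname{Im}\omega|\le4$, the transform of $\widehat\mu_j-\mu_j$ is therefore bounded by $C_\eta\delta^{1-\eta}\exp(C_\eta|\omega|^{1/\eta})$. Define

$$Q(x)=\int H(x+u)\,(\widehat\mu_j-\mu_j)(du).$$

In the Fourier integral for $Q'$, the doubly exponential factor dominates this growth. Shifting the contour to $\operatorname{Im}\omega=\pm4$ gives $|Q'(x)|\le C_\eta\delta^{1-\eta}e^{-4|x|}$. Since $Q(\pm\infty)=0$, the same bound holds for $Q$. Consequently,

$$|\Theta(M,\mu*\widehat\mu_j)-\Theta(M,\mu*\mu_j)|\le C_\eta\delta^{1-\eta}\,\mathsf E\{|V_0|\varphi_M(V_0)\}\le C_\eta\delta^{1-\eta}M^{1-p}.$$

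Take $\varepsilon_j=C_\eta\delta^{1-\eta}$ and apply Jensen's inequality. ∎

**Proof of (A.6).** Write $G=G_{M,\mu}$. For one pair, put

$$y=(B_1\xi_1,\ B_2\xi_2+A_2-A_1),\qquad d=y_1-y_2,\qquad\zeta=A_1-Z.$$

Then $(Y-Z,Y'-Z)=y+\zeta\mathbf 1$, where $\zeta$ is independent of $y$ and $\mathsf E\zeta^2\le C$.

The map $u\mapsto V(y+u\mathbf 1)$ is Lipschitz and bounded by $|d|$. It is constant between $0$ and $\zeta$ unless, at some point of that segment, the two coordinates are within a factor two in modulus. In that case $|d|\le3(\min_i|y_i|+|\zeta|)$, so either $|d|\le6\min_i|y_i|$ or $|d|\le6|\zeta|$. Using (A.1) and $\varphi_M(d)\le(|d|/M)^{1+p}$, we get

$$|G\{V(y+\zeta\mathbf 1)\}-G\{V(y)\}|\le CM^{-1-p}|\zeta|\bigl(|y_1|^p|y_2|+|d|^p|\zeta|\bigr).$$

By independence, the expectation is at most $CM^{-1-p}$.

Let $i^*$ be the index of the larger of $|\xi_1|$ and $|\xi_2|$. Then $|y-B_{i^*}(\xi_1,\xi_2)|\le Ch_j^\gamma(1+\min_i|\xi_i|)$. By (A.1),

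$$\mathsf E|G\{V(y)\}-G(B_{i^*}V_0)|\le Ch_j^\gamma M^{-p}\,\mathsf E\bigl\{(1+\min_i|\xi_i|)(1+\max_i|\xi_i|)^p\bigr\}.$$

The last expectation is bounded by independence, and $2h_j^\gamma M^{-p}\le h_j^{2\gamma}M^{1-p}+M^{-1-p}$.

Because $V$ is symmetric, $i^*$ is uniform on $\{1,2\}$ and independent of $V_0$. Hence $\mathsf EG(B_{i^*}V_0)=\tfrac12\mathsf E\{G(B_1V_0)+G(B_2V_0)\}$. Average over the pairs and apply (A.2). ∎

**Proof of (A.7).** Let $T(u)$ be the centred average in (A.7) when $\mu$ is the unit mass at $u$. By linearity in $\mu$, the supremum is at most

$$|T(0)|+\int_{-c_1}^{c_1}|T'(u)|\,du.$$

The functions being averaged in $T(0)$ and $T'(u)$ are bounded by $C\min(|v|,M)$. Their second moments are at most $CM^{2-p}$, and the claim follows by independence. ∎

**Proof of (A.10).** For adapted indicators $I_t$ with conditional means $p_t$, we have $\mathsf E\exp\{\sum_t(p_t/2-I_t)\}\le1$. Hence

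$$\sum_tI_t\ge\tfrac12\sum_tp_t-y\quad\text{with probability at least }1-e^{-y}. \tag{A.12}$$

Fix $h=2^{-i}$ and divide each unit cell into subcells of length $h$. Call $t$ a *repeat* if the subcell of $X_t$ was visited earlier. Let $a_t$ be the number of subcells of the unit cell of $X_t$ visited by time $t$. By Assumption 4, time $t+1$ is a repeat with conditional probability at least $c_0ha_t$.

Let $R$ be the number of repeats up to time $n-3$. For large $n$, either $R\ge n/4$, or at least $n/2$ of the times $t\le n-4$ are not repeats. At the non-repeat times in a given cell, $a_t$ takes the values $1,2,\dots$ in turn. In the second case, the Cauchy–Schwarz inequality therefore gives $\sum_{t\le n-4}a_t\ge n^2/(8r_n)$. By (A.12), outside an event of probability $e^{-y}$,

$$R\ge c\min(n,n^2h/r_n)-y.$$

After a repeat, the next three observations stay in the same unit cell with conditional probability at least $c_0^3$. When they do, the repeat is counted by $D^*(h)$. Applying (A.12) to each residue class of $t$ modulo three gives $D^*(h)\ge c_0^3R/2-3y$, outside an event of probability $3e^{-y}$.

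Take $y=y_0+i$ and a union bound. With probability at least $1-Ce^{-y_0}$, simultaneously for all $i\ge0$,

$$D^*(2^{-i})\ge c\min(n,n^22^{-i}/r_n)-C(y_0+i).$$

The range in (A.10) involves only $i=O(\log N)$. Since $N\to\infty$ almost surely, the last term is eventually at most $N$. Monotonicity extends the bound to nondyadic $h$, and $y_0$ is arbitrary. ∎

## References

Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bertail, P., Durot, C., Fernández, C., 2024. Harris recurrent Markov chains and nonlinear monotone cointegrated models. arXiv:2407.05294.

Bubeck, S., Cesa-Bianchi, N., Lugosi, G., 2013. Bandits with heavy tail. IEEE Trans. Inform. Theory 59, 7711–7717.

Darling, D.A., Kac, M., 1957. On occupation times for Markoff processes. Trans. Amer. Math. Soc. 84, 444–458.

Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I., 2016. Sub-Gaussian mean estimators. Ann. Statist. 44, 2695–2725.

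Elamir, E.A.H., Seheult, A.H., 2003. Trimmed L-moments. Comput. Statist. Data Anal. 43, 299–314.

Giles, M.B., 2008. Multilevel Monte Carlo path simulation. Oper. Res. 56, 607–617.

Jin, S., Su, L., Xiao, Z., 2015. Adaptive nonparametric regression with conditional heteroskedasticity. Econometric Theory 31, 1153–1191.

Kai, B., Li, R., Zou, H., 2010. Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression. J. R. Stat. Soc. Ser. B 72, 49–69.

Karlsen, H.A., Myklebust, T., Tjøstheim, D., 2007. Nonparametric estimation in a nonlinear cointegration type model. Ann. Statist. 35, 252–299.

Karlsen, H.A., Tjøstheim, D., 2001. Nonparametric estimation in null recurrent time series. Ann. Statist. 29, 372–416.

Li, D., Li, R., 2016. Local composite quantile regression smoothing for Harris recurrent Markov processes. J. Econometrics 194, 44–56.

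Li, D., Tjøstheim, D., Gao, J., 2016. Estimation in nonlinear regression with Harris recurrent Markov chains. Ann. Statist. 44, 1957–1987.

Lin, Z., Li, D., Chen, J., 2009. Local linear M-estimators in null recurrent time series. Statist. Sinica 19, 1683–1703.

Meyn, S., Tweedie, R.L., 2009. Markov Chains and Stochastic Stability, second ed. Cambridge University Press.

Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48, 3589–3618.

Sun, J., Gai, Y., Lin, L., 2013. Weighted local linear composite quantile estimation for the case of general error distributions. J. Statist. Plann. Inference 143, 1049–1063.

Tajdini, A., Lee, J.C.H., Scarlett, J., Jamieson, K., 2026. Optimal linear regression without a variance. arXiv:2611.27983.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

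Van Keilegom, I., Akritas, M.G., 1999. Transfer of tail information in censored regression models. Ann. Statist. 27, 1745–1784.

Wang, L., Brown, L.D., Cai, T.T., Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646–664.

Wang, Q., Phillips, P.C.B., 2009. Structural nonparametric cointegrating regression. Econometrica 77, 1901–1948.

Wu, Y., Yang, P., 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. 48, 1981–2007.

Young, E.H., Shah, R.D., Samworth, R.J., 2026. Outrigger local polynomial regression. arXiv:2603.11282.

Zou, H., Yuan, M., 2008. Composite quantile regression and the oracle model selection theory. Ann. Statist. 36, 1108–1126.
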